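# The Maximum Sample Size of Bayes-Optimal Policies for Multiple Comparisons with a Control

Claude

*Autonomous unpublished manuscript*

When each sample costs $c$, the Bayes-optimal policy for comparing a simulated system with a known threshold $d$ stops within a fixed number of samples, whatever the data. We ask what this number is. For continuous and integer-valued exponential families with smooth priors, we show that it is asymptotic to $\kappa/c^2$ and identify $\kappa$. For Bernoulli sampling we obtain $\kappa$ in closed form, and find that it depends on the arithmetic of the threshold. It is independent of the prior exactly when $d$ is irrational, and under the uniform prior it is discontinuous at every rational $d$ except $1/2$. Its largest value is $1/(8\pi)$, a quarter of the constant in the bound of Xie and Frazier. For a randomly drawn threshold, the second-order term has order $1/c$ and follows the law that governs the gaps in the sequence $\sqrt n$ modulo 1.

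*Key words:* multiple comparisons with a control; Bayesian sequential testing; optimal stopping; truncation; Sturmian sequences; random lattices.

## 1. Introduction

We study the longest possible run of a Bayes-optimal policy for multiple comparisons with a control (MCC). In this problem an analyst simulates several systems to learn which have mean performance above a known threshold. Xie and Frazier (2013) showed that, with a cost $c$ per sample and no deadline, the optimal policy solves a separate stopping problem for each system. They also showed that its sample size is bounded. With Bernoulli samples, their bound is about $1/(2\pi c^2)$ per system.

The true maximum, which we call $N(c)$, matters in three ways.

- It is the budget that must be reserved if the optimal policy is always to run to completion.
- It is the horizon from which backward induction needs to start. With Bernoulli samples, the usual table of states grows with its square.
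- It measures how far the worst case of a sequential policy lies from that of a fixed-sample design.

The usual way to bound $N(c)$ is to find a time after which no state is worth sampling. With discrete samples this can overshoot by a large factor, because a state may be worth sampling although every path to it passes through a stopping state. The policy is finished at the *first* time when all possible states are stopping states, and this can come long before the *last* time when some state is worth sampling.

We find this first time. Late in a run, the continuation set is a slowly shrinking interval on the scale of a single observation. The possible states form a copy of the integers that shifts by $-d$ with each sample. The longest run ends when the interval first falls between two neighboring states, so $N(c)$ is a hitting time for a rotation of the circle. For Bernoulli sampling and irrational $d$ we prove that

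$$N(c)\sim\frac{2d(1-d)\,g(d)^2}{\pi c^2},\qquad g(d)=\tfrac12\,\mathbb E\,\big|dI-(1-d)J\big|,$$

where $I$ and $J$ are independent geometric variables with means $1/d$ and $1/(1-d)$. The function $g$ always lies in $[1/3,1/e)$. At rational $d$ there is an explicit correction that depends on the prior.

Truncation of Bayes tests has a long history. Sobel (1953), Ray (1965), Mann and Bratcher (1979), and Berk et al. (1981) give sufficient conditions and upper bounds. Ray is the closest to our question: he asks for the exact stage of truncation and gives conditions under which his bounds are exact. Binomial plans are computed by Wetherill (1961), Moriguti and Robbins (1962), and Lindley and Barnett (1965). Inaccessible continuation states are familiar from this early work. At $d=1/2$ they come from a simple parity effect, which we do not claim as new. We know of no earlier determination of the leading constant for a general threshold, or of its arithmetic behavior or fluctuations.

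Ekström and Wang (2022) establish structural properties of the same stopping problem. Diffusion approximations (Bather 1962, Bickel and Yahav 1972) describe its expected reward, but they remove the lattice that determines $N(c)$.

Several of our tools come from elsewhere. Our index is the undiscounted form of that of Gittins and Jones (1974). Sturmian sequences appear in other index problems (Dance and Silander 2019), and nonsmooth value functions appear in other discrete stopping problems (Christensen and Fischer 2020). The passage from fractional parts to empty regions in a random lattice follows Marklof (2000) and Elkies and McMullen (2004).

Section 2 sets up the problem and Section 3 gives the general results. Sections 4 and 5 treat Bernoulli and continuous sampling, and Section 6 evaluates the formulas. All proofs are in the e-companion.

## 2. Problem Formulation

By Theorem 1 of Xie and Frazier (2013), the optimal MCC policy runs independent single-system stopping rules. Its maximum total sample size is therefore the sum of the single-system maxima, and we consider one system.

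Samples $y_1,y_2,\dots$ come from a one-parameter natural exponential family with unknown mean $\theta$. Let $Q$ be the member of the family whose mean is the threshold $d$, and let $\mathbb E_Q$ denote expectation for independent samples from $Q$. Put

$$\xi_i=y_i-d,\qquad W_n=\xi_1+\dots+\xi_n,\qquad \psi(\eta)=\log\mathbb E_Q e^{\eta\xi_1},\qquad \sigma^2=\psi''(0)>0 .$$

A sample has density $f_\eta(y)=e^{\eta(y-d)-\psi(\eta)}$ with respect to $Q$, where $\eta$ lies in an open interval $\Xi$ containing $0$. Thus $\theta\ge d$ exactly when $\eta\ge0$.

We assume that the prior on $\eta$ has a density $\rho$ that is positive and three times continuously differentiable near $0$. The usual conjugate priors qualify. As the state after $n$ samples we use $(n,Z_n)$, where

$$Z_n=z_0+W_n,\qquad z_0=\frac{\rho'(0)}{\rho(0)}-\frac{\psi'''(0)}{3\sigma^2}. \tag{1}$$

The shift $z_0$ makes $Z_n=0$ correspond, asymptotically, to a posterior median of $d$. We consider only states with a proper posterior, since the others have probability zero.

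Let $P_n$ be the posterior probability that $\theta\ge d$, and let $h(p)=\max\{p,1-p\}$. The goal is to maximize $\mathbb E[h(P_\tau)-c\tau]$ over stopping times $\tau$, which we may and do take to have finite mean. Define the index

$$\nu_n(z)=\sup_{\tau\ge1}\frac{\mathbb E[h(P_{n+\tau})-h(P_n)\mid Z_n=z]}{\mathbb E[\tau\mid Z_n=z]} . \tag{2}$$

Continuing is strictly better than stopping exactly when $\nu_n(z)>c$. The optimal rule of Xie and Frazier and its maximum sample size are therefore

$$\tau^*=\inf\{n\ge0:\nu_n(Z_n)\le c\},\qquad N(c)=\operatorname{ess\,sup}\tau^* .$$

Limits are taken as $c\downarrow0$. Unless stated otherwise, the prior and the threshold are fixed, and implied constants may depend on them.

## 3. The Maximum Sample Size

We first approximate the index, and then use the approximation to follow the longest run.

### 3.1. The Index After Many Samples

The approximation is an index for a random walk, which does not involve the prior:

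$$G(z)=\sup_{\tau\ge1}\frac{\mathbb E_Q|z+W_\tau|-|z|}{\mathbb E_Q\tau}. \tag{3}$$

**Proposition 1.** *The function $G$ is positive and 2-Lipschitz, with $G(0)=\mathbb E_Q|\xi_1|$ and $G(z)\le\sigma^2/(2|z|)$. On each side of $0$ it is convex and strictly decreasing in $|z|$. There is a unique $u\in(0,1)$ with $G(u)=G(u-1)$.*

We write $\gamma^*=G(u)$. This is the level at which the interval $\{G>\gamma\}$ has length one. We also write $\ell_n=\sigma\sqrt{2\pi n}$.

**Theorem 1.** *There is a constant $C_1$ with the following property. For every $K\ge1$ there are $B_K$ and $n_K$ such that, for all $n\ge n_K$,*

$$|\ell_n\nu_n(z)-G(z)|\le B_K/n\quad\text{if }|z|\le K,\qquad\qquad \ell_n\nu_n(z)\le C_1/K\quad\text{if }|z|\ge K .$$

### 3.2. Integer-Valued Samples

In this subsection the support of $Q$ is a set of consecutive integers, as it is for Bernoulli, binomial, Poisson and negative binomial samples. Then $Z_n\in z_0-nd+\mathbb Z$. Define

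$$H(z)=\max_{j\in\mathbb Z}G(z+j).$$

By Proposition 1, $H$ is the periodic extension of the restriction of $G$ to $(u-1,u]$. Its minimum is $\gamma^*$, attained only on $u+\mathbb Z$.

**Proposition 2.** *There are constants $B$ and $n_1>2B/\gamma^*$ such that $N_-(c)\le N(c)\le N_+(c)$ for all small $c$, where*

$$N_\pm(c)=\min\{n\ge n_1:\ H(z_0-nd)\pm B/n\le c\,\ell_n\}.$$

One data sequence gives the lower bound for all small $c$. It keeps $Z_n$ in $(u-1,u]$, and is eventually periodic for rational $d$ and eventually Sturmian for irrational $d$.

**Theorem 2.** *Let $\gamma=\gamma^*$ if $d$ is irrational. Let $\gamma=\min_{0\le j<q}H(z_0+j/q)$ if $d=p/q$ in lowest terms. Then*

$$c^2N(c)\to\kappa:=\frac{\gamma^2}{2\pi\sigma^2},\qquad\text{and}\qquad N(c)\ge\kappa/c^2-O(1).$$

*The difference $N(c)-\kappa/c^2$ is $O(1)$ if $d$ is rational, and $O(1/c)$ if $d$ is an irrational with bounded partial quotients.*

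For irrational $d$, the values $H(z_0-nd)$ also return, with bounded gaps, to any neighborhood of $G(0)>\gamma^*$. States worth sampling therefore exist until time $(1+o(1))G(0)^2/(2\pi\sigma^2c^2)$. No bound that waits for these states to disappear can have the right constant.

## 4. Specialization to Bernoulli Sampling

Let the samples be Bernoulli, with $0<d<1$ and a Beta$(a,b)$ prior, and write $\bar d=1-d$. Then $\sigma^2=d\bar d$, and (1) gives

$$z_0=a-(a+b)d-(1-2d)/3 .$$

Let $I$ and $J$ be independent, with $\mathbb P\{I=i\}=d\bar d^{\,i-1}$ and $\mathbb P\{J=j\}=\bar d d^{\,j-1}$ for $i,j\ge1$. The variable $D=dI-\bar dJ$ has mean $0$ and variance $1$. Define

$$g=\tfrac12\mathbb E|D|=\sum_{i,j\ge1}(id-j\bar d)^+\,d^{\,j}\bar d^{\,i},\qquad w_\pm=\mathbb P\{\pm D\ge0\},\qquad \frac1{\alpha_\pm}=\frac1{w_\pm}\pm(d-\bar d). \tag{4}$$

The series shows that $g$ is a locally Lipschitz function of $d$.

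### 4.1. A Fixed Threshold

The stopping problem behind (3) can be solved explicitly at the level $\gamma^*$.

**Proposition 3.** *$\gamma^*=2d\bar dg$ and $u=d+(1-2d)g$.*

**Proposition 4.** *The left derivative of $G$ at $u$ is $-2d\bar d\alpha_+$, and its right derivative at $u-1$ is $2d\bar d\alpha_-$. If $d=p/q$, $\Delta\ge0$, and the interval $\{G\ge\gamma^*+2d\bar d\Delta\}$ has length at least $1-1/q$, then this interval is $[u-1+\Delta/\alpha_-,\ u-\Delta/\alpha_+]$.*

These propositions give our main formula.

**Theorem 3.** *We have $\kappa=2d\bar d\,\tilde g^2/\pi$, where $\tilde g=g$ if $d$ is irrational. If $d=p/q$ in lowest terms, then*

$$\tilde g=g+\frac1q\min\{\alpha_+\phi,\ \alpha_-(1-\phi)\},$$

*where $\phi$ is the fractional part of $(q-2p)(g+\frac13)+pb-(q-p)a$.*

Thus $\kappa$ is independent of the prior if and only if $d$ is irrational. The formula also yields the best constant that holds for all thresholds and priors.

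**Proposition 5.** *For every $d$ we have $1/3\le g<1/e$, and both constants are sharp. If $d=p/q$, then $\tilde g\le g+1/(3q)$. Consequently $\kappa\le1/(8\pi)$, with equality exactly when $d=1/2$ and $a-b\in\frac12+\mathbb Z$.*

**Theorem 4.** *Suppose that $a$ and $b$ are integers, as for the uniform prior. Then $\kappa$, as a function of $d$, is continuous at every irrational and at $1/2$. At every other rational it is strictly larger than its limit from nearby thresholds.*

### 4.2. A Random Threshold

The experiments of Xie and Frazier draw thresholds at random before sampling begins. For such thresholds we can identify the second-order term.

A *random affine lattice* is a planar lattice of covolume one, drawn from the $\mathrm{SL}_2(\mathbb R)$-invariant probability measure and then translated uniformly. Let $\mathcal E(A)$ be the probability that it meets a given triangle of area $A$. Its law is invariant under affine maps of determinant one, so the choice of triangle is irrelevant. Elkies and McMullen (2004) evaluate $-\mathcal E''$ and show that it is the limiting density of the gaps in $\sqrt n$ modulo 1. In particular, $\mathcal E(A)=A-3A^2/\pi^2$ for $A\le1/2$.

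**Theorem 5.** *Fix $a$ and $b$, and draw $d$ from any density on $(0,1)$. Let $N_0=2d\bar dg^2/(\pi c^2)$. Then, for every $t>0$,*

$$\mathbb P\left\{\frac{N(c)-N_0}{\sqrt{N_0}}\le 2t\sqrt{\frac{w_+w_-}{g}}\right\}\to\mathcal E(t^2).$$

### 4.3. Linear Loss

The same function $g$ answers the question for the classical binomial problem with linear loss.

**Proposition 6.** *Suppose that a wrong classification costs $|\theta-d|$ instead of $1$. Then $cN(c)\to d\bar d\,\tilde g$, where $\tilde g$ is as in Theorem 3 with the term $\frac13$ deleted from the definition of $\phi$.*

## 5. Specialization to Continuous Sampling

With continuous samples the state can stay near $0$, and the arithmetic disappears.

**Proposition 7.** *If the support of $Q$ contains a neighborhood of $d$, then*

$$N(c)=\frac{(\mathbb E_Q|\xi_1|)^2}{2\pi\sigma^2c^2}+O(1).$$

Normal samples with known variance give $1/(\pi^2c^2)+O(1)$, and exponential samples give $2/(\pi e^2c^2)+O(1)$. The normal bound of Xie and Frazier (their Proposition 10) is therefore asymptotically sharp. Their Bernoulli bound (their Proposition 7) is asymptotically too large by a factor of at least four.

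## 6. Numerical Results

Table 1 evaluates Theorem 3 for the uniform prior. The entries do not change when $d$ is replaced by $1-d$.

**Table 1.** Limiting constants for Bernoulli sampling. The last column is the limiting ratio of the bound $1/(2\pi c^2)$ to $N(c)$.

| $d$ | $g$ | $\tilde g$ | $\kappa$ at $d$ | limit of $\kappa$ near $d$ | ratio |
|---|---|---|---|---|---|
| 1/2 | 1/3 | 1/3 | 0.01768 | 0.01768 | 9.00 |
| 2/5 | 0.3520 | 0.3844 | 0.02257 | 0.01893 | 7.05 |
| 1/3 | 8/23 | 17/42 | 0.02318 | 0.01712 | 6.87 |
| 3/10 | 0.3550 | 0.3670 | 0.01800 | 0.01685 | 8.84 |
| 1/4 | 81/229 | 72/175 | 0.02021 | 0.01493 | 7.88 |

At $d=1/3$, the constant is 35% larger than at nearby thresholds. At $d=1/2$ a general beta prior gives

$$\kappa=\frac{\big(1+\operatorname{dist}(a-b,\mathbb Z)\big)^2}{18\pi}.$$

Adding half a prior observation to the uniform prior thus multiplies the longest run by $9/4$ in the limit.

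## 7. Conclusions

We have determined the maximum sample size of the Bayes-optimal MCC policy to first order, and to within a bounded number of samples for rational thresholds and for continuous data. With discrete data the answer depends on which states can be reached, and hence on the arithmetic of the threshold. For the uniform prior and $d=1/2$, backward induction asymptotically needs one ninth of the horizon given by the bound of Xie and Frazier, and $1/81$ of the table. Our results are limits as $c\downarrow0$, and they do not replace that bound as a guarantee at a specified cost.

---

# Mathematical Proofs

The letter $C$ denotes a constant that may change from line to line. Put $r(z)=\mathbb E_Q|z+\xi_1|-|z|$. Then $0\le r\le r(0)$, and the numerator of (3) equals $\mathbb E_Q\sum_{j<\tau}r(z+W_j)$.

## EC.1. Proof of Proposition 1

### EC.1.1. Preparatory Material

**Lemma EC.1.** *Let $(X_j)$ be a martingale with $X_0=x\ne0$, whose increments have conditional variance at most $v$. If $\mathbb E\tau<\infty$, then $\mathbb E|X_\tau|-|x|\le v\,\mathbb E\tau/(2|x|)$.*

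*Proof.* By symmetry take $x>0$. For all real $y$ we have $|y|\le y+(y-x)^2/(2x)$. Apply this to $X_\tau$, using $\mathbb EX_\tau=x$ and $\mathbb E(X_\tau-x)^2\le v\,\mathbb E\tau$. ∎

### EC.1.2. Main Proof

Each ratio in (3) is 2-Lipschitz in $z$ and at most $r(0)$, and $\tau=1$ attains $r(0)$ at $z=0$. Lemma EC.1 gives $G(z)\le\sigma^2/(2|z|)$.

For $z\ge0$, Wald's identity turns the numerator into $2\mathbb E_Q(z+W_\tau)^-$. This is convex and nonincreasing in $z$, and positive when $\tau$ is a large constant. So $G$ is positive and convex on $[0,\infty)$ and tends to $0$, which makes it strictly decreasing there. The case $z\le0$ is symmetric.

Finally, $G(z)-G(z-1)$ is continuous and strictly decreasing on $[0,1]$, positive at $0$ and negative at $1$. ∎

## EC.2. Proof of Theorem 1

### EC.2.1. Preparatory Material

With $x=z-z_0$, define

$$M_n(z)=\int e^{\eta x-n\psi(\eta)}\rho(\eta)\,d\eta,\qquad A_n(z)=\int\operatorname{sgn}(\eta)\,e^{\eta x-n\psi(\eta)}\rho(\eta)\,d\eta .$$

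In state $(n,z)$ we have $P_n-\frac12=A_n(z)/(2M_n(z))$. The next $j$ samples have density $M_{n+j}(z+W_j)/M_n(z)$ with respect to $Q^j$, where $W_j$ now sums the new centered samples. Since $h(p)=\frac12+|p-\frac12|$, the expected gain from one more sample is

$$R_n(z)=\frac{\mathbb E_Q|A_{n+1}(z+\xi_1)|-|A_n(z)|}{2M_n(z)} . \tag{EC.1}$$

Because $\psi$ is convex and $\psi(0)=\psi'(0)=0<\psi''(0)$, there is an $\epsilon_0>0$ with

$$\psi(\eta)\ge\epsilon_0|\eta|\min\{1,|\eta|\}\qquad\text{on }\Xi. \tag{EC.2}$$

**Lemma EC.2.** *Uniformly for $z$ in a bounded set,*

$$M_n(z)=\frac{2\pi\rho(0)}{\ell_n}\big(1+O(1/n)\big),\qquad \ell_n\big(P_n-\tfrac12\big)=z+O(1/n),\qquad \ell_nR_n(z)=r(z)+O(1/n).$$

*Proof.* Choose $\delta>0$ with $\pm2\delta\in\Xi$, such that on $[-\delta,\delta]$ the function $\log\rho$ is three times continuously differentiable and $|\psi(\eta)-\sigma^2\eta^2/2|\le\sigma^2\eta^2/4$.

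By (EC.2), the range $|\eta|>\delta$ contributes an exponentially small amount to $M_n(z)$ and $A_n(z)$. The same bound controls its contribution to $\mathbb E_Q|A_{n+1}(z+\xi_1)|$, because $\mathbb E_Qe^{\eta\xi_1-\psi(\eta)}=1$.

On $|\eta|\le\delta$, put $\eta=t/\sqrt n$, and allow $z$ to be any real number. The integrand of $M_n$ is $\rho(0)e^{-\sigma^2t^2/2}e^{\zeta}$, where $|\zeta|\le C+\delta|z|+\sigma^2t^2/4$. Expanding $\psi$, $\log\rho$ and the exponential gives

$$e^\zeta=1+n^{-1/2}\Pi_1(t)+n^{-1}\Pi_2(t)+O\big(n^{-3/2}(1+|t|)^{15}e^{2\delta|z|+\sigma^2t^2/4}\big).$$

Here $\Pi_1(t)=\big(x+\rho'(0)/\rho(0)\big)t-\psi'''(0)t^3/6$ is odd, and $\Pi_2$ is an even polynomial with coefficients $O(1+z^2)$. By (1),

$$\int_{\mathbb R}\operatorname{sgn}(t)\,\Pi_1(t)\,e^{-\sigma^2t^2/2}\,dt=2z/\sigma^2 .$$

The odd term drops out of $M_n$, which gives the first estimate. The even terms drop out of $A_n$, so the contribution of $|\eta|\le\delta$ to $A_n(z)$ is

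$$\frac{2\rho(0)z}{n\sigma^2}+O\big(n^{-2}e^{2\delta|z|}\big)\qquad\text{for all real }z .$$

This gives the second estimate. Since $\mathbb E_Qe^{2\delta|\xi_1|}<\infty$, substitution in (EC.1) gives the third. ∎

**Lemma EC.3.** *For all large $n$ and every state $(n,z)$, $\ \mathbb E[(P_{n+1}-P_n)^2\mid Z_n=z]\le C/n$.*

*Proof.* Call the left side $v$ and write $P=P_n$. Let $f_+$ and $f_-$ be the predictive densities of the next sample given $\eta\ge0$ and given $\eta<0$. Let $f=Pf_++(1-P)f_-$. Then $P_{n+1}-P=P(1-P)(f_+-f_-)/f$ and $f\ge P(1-P)(f_++f_-)$. Hence

$$v\le P(1-P)\int\frac{(f_+-f_-)^2}{f_++f_-}\,dQ .$$

Put $\chi(\eta)=\min\{1,\eta^2\}$. Since $\psi\ge0$,

$$\int\frac{(f_\eta-f_{\eta'})^2}{f_\eta+f_{\eta'}}\,dQ\le2\int\big(\sqrt{f_\eta}-\sqrt{f_{\eta'}}\big)^2dQ\le4\big(1-e^{-[\psi(\eta)+\psi(\eta')]/2}\big)\le C\,[\chi(\eta)+\chi(\eta')].$$

The function $(s,t)\mapsto(s-t)^2/(s+t)$ is jointly convex. Jensen's inequality therefore gives, with expectations under the posterior,

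$$v\le C\big\{(1-P)\,\mathbb E[\chi;\eta\ge0]+P\,\mathbb E[\chi;\eta<0]\big\}. \tag{EC.3}$$

By symmetry suppose $x\ge0$, and put $t=x/\sqrt n$. Integrating over $1\le\eta\sqrt n\le2$ shows that $M_n(z)\ge e^t/(C\sqrt n)$.

The set $S=\{\eta:\eta x\le n\psi(\eta)/2\}$ contains all negative $\eta$, and on $S$ the likelihood is at most $e^{-n\psi/2}$. By (EC.2), $\int\chi^je^{-n\psi/2}\rho\le Cn^{-j-1/2}$ for $j=0,1$. Thus $1-P\le Ce^{-t}$ and $\mathbb E[\chi;S]\le C/n$. Outside $S$, (EC.2) gives $\chi\le Ct^2/n$. Now (EC.3) yields $v\le C(1+t^2e^{-t})/n\le C/n$. ∎

### EC.2.2. Main Proof

The posterior probability $P_n$ increases with $z$. By Lemma EC.2, $|P_n-\frac12|\ge K/(2\ell_n)$ for $|z|\ge K$ and large $n$. Lemmas EC.1 and EC.3 then give $\ell_n\nu_n(z)\le C\ell_n^2/(nK)=C_1/K$, with $C_1$ independent of $K$. This is the second assertion.

For the first, choose $L>K$ with $\max\{C_1,\sigma^2\}/L<\frac12\min_{|z|\le K}G(z)$. Let $T$ be the first $j$ with $|z+W_j|\ge L$. Then $\mathbb E_QT^2$ is bounded over $|z|\le K$. Let $\nu_n^L$ and $G^L$ be the suprema in (2) and (3) restricted to $\tau\le T$.

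Split an arbitrary $\tau$ at $T$. By the second assertion, the expected gain after $T$ is at most $C_1/(L\ell_n)$ times the expected number of samples after $T$. The same argument applies to $G$, by Proposition 1. Hence, for large $n$,

$$\nu_n^L\le\nu_n\le\max\{\nu_n^L,\ C_1/(L\ell_n)\},\qquad G^L\le G\le\max\{G^L,\ \sigma^2/(2L)\}. \tag{EC.4}$$

In particular, $G=G^L$ on $[-K,K]$.

Now let $1\le\tau\le T$. On $\{\tau>j\}$ we have $|z+W_j|<L$. Lemma EC.2 gives, uniformly in $j$,

$$\frac{M_{n+j}(z+W_j)}{M_n(z)}=1+O\Big(\frac{1+j}n\Big),\qquad \ell_nR_{n+j}(z+W_j)=r(z+W_j)+O\Big(\frac{1+j}n\Big).$$

Both quantities are also uniformly bounded. Change measure to $Q$ on each event $\{\tau>j\}$ and sum over $j$. The errors total $O(\mathbb E_QT^2/n)$, so

$$\mathbb E\tau=\mathbb E_Q\tau+O(1/n),\qquad \ell_n\,\mathbb E[h(P_{n+\tau})-h(P_n)]=\mathbb E_Q\sum_{j<\tau}r(z+W_j)+O(1/n).$$

These estimates are uniform in $\tau$ and $|z|\le K$. Since $\tau\ge1$ and $r$ is bounded, $\ell_n\nu_n^L=G+O(1/n)$. For large $n$ this exceeds $C_1/L$, and (EC.4) gives $\nu_n=\nu_n^L$. ∎

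## EC.3. Proof of Proposition 2

Apply Theorem 1 with a $K\ge1$ such that $C_1/K\le\gamma^*$, and put $B=B_K$. For $n\ge n_K$, every possible value of $Z_n$ satisfies $\ell_n\nu_n(Z_n)\le H(z_0-nd)+B/n$. Hence $N\le N_+$ whenever $n_1\ge n_K$.

For the lower bound we construct a data sequence. The nearest support points strictly below and strictly above $d$ move the state by at most one. Repeating one of them brings the state from $z_0$ into $(u-1,u]$ in finitely many steps. From any point of this interval, exactly one integer sample keeps the state inside it. That integer is at distance less than one from $d$, so it is in the support. Choose it at every later step. Every finite initial segment of this sequence has positive probability.

Take $n_1$ larger than the entry time, $n_K$ and $2B/\gamma^*$. The index is positive in every state, because $0<P_n<1$ while $h(P_{n+j})\to1$ almost surely. So for small $c$ the policy does not stop along our sequence before time $n_1$. For $n_1\le n<N_-$ we have

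$$\ell_n\nu_n(Z_n)\ge H(z_0-nd)-B/n>c\,\ell_n .$$

Thus the policy does not stop before $N_-$. ∎

## EC.4. Proof of Theorem 2

Put $N_0=\kappa/c^2$, so that $c\ell_n=\gamma\sqrt{n/N_0}$. We have $H(z_0-nd)\ge\gamma$ for all $n$. At $n=N_-$ this gives $\gamma-B/n\le\gamma\sqrt{n/N_0}$. Since $B/n<\gamma/2$, we obtain first $N_-\ge N_0/4$ and then

$$N_-\ge N_0-8B/\gamma . \tag{EC.5}$$

For $N_0\le n\le4N_0$, concavity gives $c\ell_n\ge\gamma+\gamma(n-N_0)/(3N_0)$. Suppose that every $m(\epsilon)$ consecutive integers include an $n$ with $H(z_0-nd)\le\gamma+\epsilon$. Then

$$N_+\le N_0+3(\epsilon N_0+B)/\gamma+m(\epsilon)+1,$$

provided that $c$ is small and the right side is at most $4N_0$.

For $d=p/q$ we may take $\epsilon=0$ and $m=q$. For irrational $d$, let $q_k$ be a continued-fraction denominator. Any $q_k$ consecutive points $z_0-nd$ come within $2/q_k$ of $u$ modulo 1. Since $H$ is 2-Lipschitz, $m(\epsilon)$ is finite for every $\epsilon>0$, which proves the limit. If the partial quotients are bounded, then $m(\epsilon)=O(1/\epsilon)$, and we take $\epsilon=c$. ∎

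## EC.5. Proof of Proposition 3

For $\gamma>0$, let $U_\gamma(z)=\sup_{\tau\ge0}\mathbb E_Q[\,|z+W_\tau|-\gamma\tau\,]$. This is finite because $\mathbb E_Q|W_\tau|\le\sigma\sqrt{\mathbb E_Q\tau}$, and it is 1-Lipschitz. Moreover, $U_\gamma(z)>|z|$ exactly when $G(z)>\gamma$. We compute $U_\gamma$ for $\gamma=2d\bar dg$.

Let $F(t)=\mathbb E|t-D|$, so that $F(0)=2g\le1$. Conditioning on whether $I=1$, and separately on whether $J=1$, and using the lack of memory of the geometric law, we get

$$\begin{aligned}F(t)&=\bar d\,F(t-d)+d\,(t+\bar d)&&\text{if }t\ge d-\bar d,\\ F(t)&=d\,F(t+\bar d)+\bar d\,(d-t)&&\text{if }t\le d-\bar d.\end{aligned} \tag{EC.6}$$

Put $m=(\bar d-d)g$ and $\mathcal I=[m-\bar d,\ m+d]$. This interval has length one and contains $0$. Define

$$V(z)=F(z-m)-g\quad\text{on }\mathcal I,\qquad V(z)=|z|\quad\text{elsewhere.}$$

By (EC.6), $F(d)=2\bar dg+d$ and $F(-\bar d)=2dg+\bar d$. Hence $V(z)=|z|$ at both endpoints of $\mathcal I$. Since $D$ is unbounded in both directions, the slopes of $F$ lie strictly between $-1$ and $1$. So $V$ is 1-Lipschitz, and $V(z)>|z|$ in the interior of $\mathcal I$.

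Let $z=m+t\in\mathcal I$. If $t\ge d-\bar d$, then by (EC.6),

$$\mathbb E_QV(z+\xi_1)=d(m+t+\bar d)+\bar d\,[F(t-d)-g]=V(z)+d(g+m)=V(z)+\gamma .$$

If $t\le d-\bar d$, then

$$\mathbb E_QV(z+\xi_1)=d\,[F(t+\bar d)-g]+\bar d(d-t-m)=V(z)+\bar d(g-m)=V(z)+\gamma .$$

For $z\ge m+d$, the difference $\mathbb E_QV(z+\xi_1)-V(z)$ equals $\mathbb E_Q[V(z+\xi_1)-(z+\xi_1)]$. This is nonincreasing in $z$, and so is at most $\gamma$. The case $z\le m-\bar d$ is symmetric.

Thus $V(z+W_n)-\gamma n$ is a supermartingale, and a martingale until the walk leaves $\mathcal I$. Optional stopping gives $V=U_\gamma$. Therefore $\{G>\gamma\}$ is the interior of $\mathcal I$, so $\gamma^*=\gamma$ and $u=m+d$. ∎

## EC.6. Proof of Proposition 4

We treat the right endpoint. The left endpoint follows by exchanging successes and failures, which exchanges $d$ with $\bar d$ and $D$ with $-D$.

Let $0<z<u$, put $\gamma=G(z)$, and write $\{G\ge\gamma\}=[z',z]$. Then $z-z'<1$. Bellman's equation gives $U_\gamma(x)=\mathbb E_QU_\gamma(x+\xi_1)-\gamma$ on $(z',z)$, and by continuity on $[z',z]$. Outside $(z',z)$ we have $U_\gamma(x)=|x|$. Hence the exit time $\tau$ of $W$ from $[z'-z,0]$ satisfies $z=\mathbb E_Q[|z+W_\tau|-\gamma\tau]$, so it attains $G(z)$. The affine function

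$$x\mapsto 2\,\mathbb E_Q[-(x+W_\tau);\,W_\tau<0]\,/\,\mathbb E_Q\tau \tag{EC.7}$$

therefore lies below $G$ on $[0,\infty)$ and touches it at $z$.

Let $T$ be the exit time of $W$ from $(-1,0]$, and let $\beta$ be the probability under $Q$ that $W_T<0$. As $z\uparrow u$, the times $\tau$ increase and, almost surely, eventually equal $T$. By convexity, the left derivative of $G$ at $u$ is $-2\beta/\mathbb E_QT$.

If $d=p/q$, then $W$ takes values in $q^{-1}\mathbb Z$, so $\tau=T$ whenever $z-z'\ge1-1/q$. On that whole range of $z$, the function $G$ agrees with a single affine function (EC.7). Both assertions will follow once we show that $2\beta/\mathbb E_QT=2d\bar d\alpha_+$.

The conditioning used for (EC.6) gives

$$\mathbb P\{D\ge t\}=\begin{cases}\bar d\,\mathbb P\{D\ge t-d\}&\text{if }t>d-\bar d,\\ d\,\mathbb P\{D\ge t+\bar d\}+\bar d&\text{if }t\le d-\bar d.\end{cases}$$

Consider the function equal to $\mathbb P\{D\ge t\}$ on $(-\bar d,d]$, to $1$ on its left and to $0$ on its right. It is bounded, and harmonic for the walk on $(-\bar d,d]$. Starting from $t=d$, optional stopping gives $\beta=\mathbb P\{D\ge d\}=\bar dw_+$.

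From $(-\bar d,0]$ the walk $W$ can exit in one step only upward, with probability $d$. From $(-1,-\bar d]$ it can exit only downward, with probability $\bar d$. Counting expected visits to the two parts gives $\mathbb E_QT=(1-\beta)/d+\beta/\bar d$. Hence

$$\frac{2\beta}{\mathbb E_QT}=\frac{2d\bar d}{1/w_++d-\bar d}=2d\bar d\alpha_+ .\qquad∎$$

## EC.7. Proof of Theorem 3

For irrational $d$, combine Theorem 2 and Proposition 3.

Let $d=p/q$. The formulas for $u$ and $z_0$ show that $\phi$ is the fractional part of $q(u-z_0)$. The extreme points of $z_0+q^{-1}\mathbb Z$ in $(u-1,u]$ are therefore

$$z_-=u-1+(1-\phi)/q,\qquad z_+=u-\phi/q .$$

Since $G$ is unimodal, the level in Theorem 2 is $\gamma=\min\{G(z_-),G(z_+)\}$. Write $\gamma=\gamma^*+2d\bar d\Delta$.

The interval $\{G\ge\gamma\}$ contains $[z_-,z_+]$, which has length $1-1/q$, and shares an endpoint with it. By Proposition 4, $\Delta\le\alpha_+\phi/q$ and $\Delta\le\alpha_-(1-\phi)/q$, with equality in at least one. Thus $\gamma=2d\bar d\tilde g$. ∎

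## EC.8. Proof of Proposition 5

By symmetry assume $d\le1/2$. We have $g=\mathbb E\Psi(\bar dJ)$, where

$$\Psi(s)=\mathbb E(dI-s)^+=\bar d^{\,k}(1-s+kd),\qquad k=\lfloor s/d\rfloor . \tag{EC.8}$$

This is the linear interpolation of $\bar d^{\,s/d}$ between multiples of $d$. Put $\lambda=-\log\bar d$. Convexity and Hoeffding's lemma give $\bar d^{\,s/d}\le\Psi(s)\le e^{\lambda^2/8}\bar d^{\,s/d}$. Averaging over $J$,

$$g_0\le g\le e^{\lambda^2/8}g_0,\qquad g_0=\frac{\bar d}{\mu-d},\qquad \log\mu=\frac{\lambda\bar d}{d}=1-\sum_{k\ge1}\frac{d^k}{k(k+1)} .$$

*Lower bound.* Differentiating in $d$,

$$-(\log\mu)'=\sum_{k\ge1}\frac{d^{k-1}}{k+1}\le\frac12+\frac{2d}3<\frac23+\frac{4d}9\le\frac2{3-2d} .$$

So $\log(3-2d)-\log\mu$ is decreasing, and it vanishes at $d=1/2$. Hence $\mu\le3-2d$, which says that $g_0\ge1/3$. At $d=1/2$ the interpolation is exact and $g=1/3$.

*Upper bound.* We have $1-\log\mu\le d/2+d^2/4\le-\log(1-0.56d)$. Put $\omega=d/\bar d\le1$. Using $1/e<0.37$,

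$$\frac1{eg_0}\ge\frac{1-0.93d}{\bar d}=1+0.07\omega .$$

Also $\lambda^2\le d^2/\bar d\le\omega/2$, so $e^{\lambda^2/8}\le e^{\omega/16}\le1+\omega/15<1+0.07\omega$. Hence $g<1/e$. As $d\downarrow0$ we have $g_0\to1/e$, so this constant is sharp.

*The correction.* For $d=p/q$,

$$\min\{\alpha_+\phi,\alpha_-(1-\phi)\}\le\frac1{1/\alpha_++1/\alpha_-}=\frac1{1/w_++1/w_-}\le\frac{w_++w_-}4=\frac{1+\mathbb P\{D=0\}}4 .$$

Moreover, $\mathbb P\{D=0\}=\sum_{k\ge1}(d^p\bar d^{\,q-p})^k\le1/3$. Thus $\tilde g\le g+1/(3q)$.

If $d\ne1/2$, then $\tilde g<1/e+1/9<1/2$, so $\kappa<1/(8\pi)$. If $d=1/2$, then $\alpha_\pm=2/3$ and $\tilde g=(1+\operatorname{dist}(a-b,\mathbb Z))/3$. This gives the remaining assertions. ∎

## EC.9. Proof of Theorem 4

The function $g$ is continuous, and $0\le\tilde g-g\le1/(3q)$ at $p/q$. So the limit of $\kappa$ at any threshold is $2d\bar dg^2/\pi$. This proves continuity at irrationals. At $p/q$, the value of $\kappa$ equals its limit if $\phi=0$ and exceeds it otherwise. For integer $a$ and $b$, $\phi$ is the fractional part of $(q-2p)(g+\frac13)$, which vanishes at $d=1/2$.

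For any other rational we may assume by symmetry that $p<\bar p:=q-p$. By (EC.8), $\Psi(\bar d(j+p))=\bar d^{\,\bar p}\,\Psi(\bar dj)$. Hence

$$g=\frac1{1-d^p\bar d^{\,\bar p}}\sum_{j=1}^p\bar d\,d^{\,j-1}\,\Psi(\bar dj).$$

Since $\bar d>d$, the exponent $k$ in (EC.8) is at least one in every term. Each term is therefore $\bar p^{\,2}$ times an integer, divided by a power of $q$. Both $q$ and $q^q-p^p\bar p^{\,\bar p}$ are coprime to $\bar p$. So $g=\bar p^{\,2}A/A'$ for integers $A$ and $A'$, with $A'$ coprime to $\bar p$.

If $\phi=0$, then $3(q-2p)g$ is a positive integer, and the last sentence shows that it is divisible by $\bar p^{\,2}$. But Proposition 5 gives $3(q-2p)g<3(\bar p-1)/e<\bar p^{\,2}$, a contradiction. ∎

## EC.10. Proof of Theorem 5

In this proof $\kappa(d)$ denotes $2d\bar dg^2/\pi$ for every $d$. The functions $\kappa$, $u$ and $z_0$ of $d$ are locally Lipschitz. Define the affine lattice

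$$\mathcal L_{c,d}=\Big\{\Big(c(n-N_0),\ \frac{z_0-u+j-nd}{c}\Big):n,j\in\mathbb Z\Big\}.$$

It is a translate of $\Lambda_{c,d}=\{(cn,(j-nd)/c):n,j\in\mathbb Z\}$.

### EC.10.1. Preparatory Material

We use the equidistribution of expanding horocycles: *if $d$ is uniform on a fixed bounded interval, then as $c\downarrow0$ the law of $\Lambda_{c,d}$ converges to the invariant probability measure on lattices of covolume one.* See Sarnak (1981) for a full period. The statement for subintervals follows, for example, from Theorem 1.2 of Browning and Vinogradov (2016) applied to functions of the underlying lattice.

**Lemma EC.4.** *Let $d$ have a density on $(0,1)$, and let $\Gamma(d)\in\mathrm{SL}_2(\mathbb R)$ depend measurably on $d$. Then $\Gamma(d)\mathcal L_{c,d}$ converges in law to a random affine lattice.*

*Proof.* First let $d$ be uniform on a compact subinterval of $(0,1)$. The translates of a lattice form a compact torus, so the laws of $\mathcal L_{c,d}$ are tight. Under any limit law, the underlying lattice has the invariant distribution.

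Fix $t\in\mathbb R$ and put $d'=d+tc^3/\kappa(d)$. For small $c$ this map is bi-Lipschitz, with derivative $1+O(c^3)$ almost everywhere. So the laws of $d$ and $d'$ differ by $o(1)$ in total variation.

Suppose that $(n,j)$ gives the point $(s,v)$ of $\mathcal L_{c,d}$, so that $n=\kappa(d)/c^2+s/c$. The corresponding point of $\mathcal L_{c,d'}$ is

$$\big(s+O(c^2),\ \ v-t-tcs/\kappa(d)+O(c^2)\big),$$

where the error terms do not depend on $(n,j)$ and are uniform in $d$. This affine map converges to translation by $(0,-t)$. Hence every limit law is invariant under vertical translations.

Almost every lattice contains no nonzero vertical vector, and then the vertical line is dense in its torus. Under any limit law, the translation is therefore uniform given the lattice. So $\mathcal L_{c,d}$ converges in law to a random affine lattice $\mathcal L$.

Step functions are dense in $L^1$, so the same limit holds for every density of $d$. In particular, it holds after conditioning $d$ on any event of positive probability. Therefore $(\Gamma(d),\mathcal L_{c,d})$ converges in law to $(\Gamma(d),\mathcal L)$, with $\mathcal L$ independent of $d$. Finally, $\Gamma(d)\mathcal L$ has the same law as $\mathcal L$. ∎

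### EC.10.2. Main Proof

Fix an irrational $d$. Let $(s,v)$ be the point of $\mathcal L_{c,d}$ given by $(n,j)$. By Propositions 3 and 4, uniformly for bounded $(s,v)$,

$$H(z_0-nd)=H(u+cv)=\gamma^*+2d\bar d\,c\,(\alpha_-v^++\alpha_+v^-)+o(c),\qquad c\ell_n=\gamma^*+2d\bar d\,c\,\frac{gs}{2\kappa}+O(c^2).$$

Also $B/n=O(c^2)$. The inequalities defining $N_+$ and $N_-$ thus both take the form $\alpha_-v^++\alpha_+v^-\le gs/(2\kappa)+o(1)$.

Put $s_*=2t\sqrt{\kappa w_+w_-/g}$, so that the event in the theorem is $\{c(N-N_0)\le s_*\}$. Consider the triangle

$$\mathcal T_d=\{(s,v):\ \alpha_-v^++\alpha_+v^-\le gs/(2\kappa),\ \ s\le s_*\}.$$

For irrational $d$ we have $w_++w_-=1$, so its area is

$$\frac{gs_*^2}{4\kappa}\Big(\frac1{w_+}+\frac1{w_-}\Big)=t^2 .$$

Choose $\Gamma(d)\in\mathrm{SL}_2(\mathbb R)$ measurably, mapping $\mathcal T_d$ onto a fixed triangle $\mathcal T$ of area $t^2$ with a vertex at the origin. Let $\mathcal T'$ be a closed triangle in the interior of $\mathcal T$, and let $\mathcal T''$ be a triangle containing $\mathcal T$ in its interior. For each irrational $d$ and all sufficiently small $c$,

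$$\Gamma(d)\mathcal L_{c,d}\cap\mathcal T'\ne\emptyset\ \Longrightarrow\ c(N-N_0)\le s_*\ \Longrightarrow\ \Gamma(d)\mathcal L_{c,d}\cap\mathcal T''\ne\emptyset . \tag{EC.9}$$

The first implication follows from $N\le N_+$ and the expansions above. For the second, take $n=N_-\le N$ and choose $j$ so that $|cv|\le1/2$. By (EC.5), $-o(1)\le s\le s_*$. The definition of $N_-$ then gives $H(u+cv)-\gamma^*=O(c)$. Since $H$ has a unique minimum modulo 1, with nonzero one-sided derivatives, $v$ is bounded. The expansions therefore apply, and $(s,v)$ lies within $o(1)$ of $\mathcal T_d$.

By dominated convergence, (EC.9) holds with probability tending to one. A random affine lattice meets a Borel set with probability at most the area of that set. In particular, it almost surely avoids the boundary of a given triangle. By Lemma EC.4, the probabilities of the outer events in (EC.9) converge to $\mathcal E(\operatorname{area}\mathcal T')$ and $\mathcal E(\operatorname{area}\mathcal T'')$. These limits enclose $\mathcal E(t^2)$ and differ by at most the area of $\mathcal T''\setminus\mathcal T'$, which can be made arbitrarily small. ∎

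## EC.11. Proof of Proposition 6

Redefine $z_0=a-(a+b)d$ and $\ell_n=2(n+a+b)$. The posterior expected loss of the better decision is

$$\tfrac12\,\mathbb E\big[\,|\theta-d|\ \big|\ y_1,\dots,y_n\big]-|Z_n|/\ell_n .$$

The first term is a bounded martingale and does not affect the stopping problem. So $P_n-\frac12$ is replaced by the martingale $Z_n/\ell_n$, which is half the posterior mean of $\theta-d$.

After time $n$, its increments are at most $1/\ell_n$ in absolute value. Lemma EC.1 gives $\ell_n\nu_n(z)\le1/(2|z|)$. For bounded $z$ the next sample is a success with probability $d+O(1/n)$, so $\ell_nR_n(z)=r(z)+O(1/n)$. The estimate of $M_n$ in Lemma EC.2 is unchanged. The index is positive, because the posterior puts mass on both sides of $d$ and the posterior mean converges to $\theta$.

These are all the inputs to Sections EC.2.2 and EC.3, so Theorem 1 and Proposition 2 hold with the new $z_0$ and $\ell_n$. The argument of Section EC.4 gives $c\,\ell_{N(c)}\to\gamma$. Section EC.7 gives $\gamma=2d\bar d\tilde g$, with $\phi$ the fractional part of $q(u-z_0)$ for the new $z_0$. ∎

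## EC.12. Proof of Proposition 7

By Theorem 1, there is a $B$ such that $\ell_n\nu_n(z)\le G(0)+B/n$ for all $z$ and all large $n$. Since $G$ is Lipschitz, we may also choose $B$ so that $\ell_n\nu_n(z)\ge G(0)-B/n$ when $|z|<1/n$.

Fix a large $n_1$. The support of $\xi_1$ contains a neighborhood of $0$, so $|Z_{n_1}|<1/n_1$ with positive probability. The indices are positive, so for small $c$ this event intersected with $\{\tau^*\ge n_1\}$ still has positive probability. From there, $|Z_n|<1/n$ persists for any finite number of steps with positive probability.

Proposition 2 therefore holds with $H$ replaced by the constant $G(0)$. The argument of Section EC.4, with $\gamma=G(0)$, $\epsilon=0$ and $m=1$, completes the proof. ∎
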